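# Lower Bounds for Binary Matrix Completion with Unknown Matrix Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Herbster, Pasteris and Pontil showed that a binary matrix, read as $m\ge n$ tasks over $n$ objects, can be predicted online with nearly the mistake bound of a Perceptron that is given the best Euclidean features. We ask whether this extends to the $p$-norm Perceptron, $p>2$, which at margin $\gamma$ makes at most $(p-1)/\gamma^2$ mistakes per task for vector and matrix features alike. For unknown vector features it does: an inefficient learner makes $O_p(m/\gamma^2+n/\gamma^p)$ mistakes. For unknown matrix features of unrestricted dimension it does not. With $d=\lfloor\gamma^{-p}\rfloor$, every deterministic learner can be forced to make $d$ mistakes on every task whenever $n\ge 4d\,m^{1-1/d}$, a range in which $m/n$ is unbounded. For $m\ge n$ this is tight up to an absolute constant. The same example gives an exponential gap for Matrix Winnow. For infinite-dimensional operator features the gap can be polynomial in $n$, and it persists up to $n^{2-\epsilon}$ tasks.

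## 1 Introduction

In online binary matrix completion an adversary names entries of an $m\times n$ sign matrix one at a time. The learner guesses each entry before seeing it, and we count the wrong guesses. Following Herbster, Pasteris and Pontil [1], we view the rows as classification tasks and the columns as the objects to be classified.

Suppose the objects have Euclidean features that separate every task with margin $\gamma$. A learner who knows the features makes at most $m/\gamma^2$ mistakes by running one Perceptron per task. It is shown in [1] that $O((m+n)\log(m+n)/\gamma^2)$ mistakes suffice without knowing them. Liu, Moridomi, Hatano and Takimoto [2] removed the logarithm. So once there are as many tasks as objects, knowledge of the features is worth only a constant factor.

We study how far this principle extends. The $p$-norm Perceptron [3, 4] also has a dimension-free mistake bound, as does Winnow when the comparator's weights are at most $D$ times the uniform weight. Both have matrix versions with the same guarantees [5, 6, 7], and Matrix Winnow is the algorithm on which [1] is built. We show that the vector and matrix versions behave very differently when the features are hidden.

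| Features | Known | Unknown |
|---|---|---|
| Euclidean [1, 2] | $m/\gamma^2$ | $\Theta(m/\gamma^2)$ |
| Vectors, $p$-norm | $(p-1)m/\gamma^2$ | $\Theta_p(m/\gamma^2+n/\gamma^p)$ |
| Matrices, Schatten $p$-norm | $(p-1)m/\gamma^2$ | $\Theta(m/\gamma^p)$ |
| Vectors, Winnow | $2m\ln D$ | $O(m\log D+nD)$ |
| Matrices, Matrix Winnow | $2m\ln D$ | $\Theta(mD)$ |

The table assumes $4d\,m^{1-1/d}\le n\le m$, where $d=\lfloor\gamma^{-p}\rfloor$ in the first three rows and $d=\lfloor D/2\rfloor$ in the last two. For fixed $d$ and any fixed ratio $m/n\ge1$, this holds for all large $n$. With vector features the cost of ignorance is paid once per object, so it becomes negligible as tasks accumulate. With matrix features it is paid again on every task, and no learner improves by more than a constant factor on the Euclidean bound.

This range forces $d=O(\log m/\log\log m)$. Our finite-dimensional example therefore rules out an analogue of [2], but it leaves room for a logarithmic factor as in [1]. A second example, with infinite-dimensional features, rules out polylogarithmic factors too.

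The closest earlier lower bound is [1, Theorem 5.4], which forces $\ell$ mistakes per task at margin $\ell^{-1/2}$. That bound holds even when the features are known, so it does not measure the cost of hiding them. The work on side information [8, 2] concerns Euclidean features. We know of no earlier mistake bounds for unknown $p$-norm or Winnow features of unrestricted dimension.

Our main construction combines Davis's method of gluing copies of a space by reflections [9] with a Magnus expansion that is square-free as in [10] and partially commutative as in [11]. No knowledge of these works is needed. Using groups to solve sign constraints that have no commutative solution is an idea from nonlocal games [12]. In particular, Slofstra and Zhang [13] obtained possibly infinite-dimensional solutions from girth conditions, and our second example is in that spirit. We also use a standard interpolation argument (see [14]) and a form of correlated sampling [15].

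Section 2 fixes the model and Section 3 gives the construction. Section 4 derives the bounds for matrix features. Section 5 treats vector features by reducing them to biclustered matrices. The remaining proofs are in the appendix.

## 2 Preliminaries

Let $\mathbb N_m=\{1,\dots,m\}$. Throughout, $2<p<\infty$, $1/p+1/q=1$ and $0<\gamma\le1$. For real matrices we write $\langle W,X\rangle=\operatorname{Tr}(W^\top X)$. The Schatten norm $\|X\|_p$ is the $\ell_p$ norm of the singular values of $X$. The max-norm $\|V\|_{\max}$ is the least value of $\max_i|P_i|\max_j|Q_j|$ over Euclidean vectors with $V_{ij}=\langle P_i,Q_j\rangle$.

An example is a pair $((i,j),y)\in(\mathbb N_m\times\mathbb N_n)\times\{-1,1\}$. A sequence $\mathcal S$ of examples has *Euclidean margin* $\gamma$ if some $V$ with $\|V\|_{\max}\le1$ satisfies $yV_{ij}\ge\gamma$ on all of them.

**Definition 2.1.** *A sequence has* matrix $p$-margin $\gamma$ *if, for some $k$, there are $k\times k$ matrices $W_1,\dots,W_m$ and $X_1,\dots,X_n$ with*
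$$\|W_i\|_q\le1,\qquad \|X_j\|_p\le1,\qquad y\langle W_i,X_j\rangle\ge\gamma\ \text{ on every example}.$$
*For an integer $D\ge 2$, it has* matrix Winnow order $D$ *if there are symmetric $k\times k$ matrices with*
$$0\preceq W_i\preceq \tfrac Dk I,\qquad \operatorname{Tr}W_i=1,\qquad\|X_j\|_\infty\le1,\qquad y\langle W_i,X_j\rangle=1\ \text{ on every example}.$$
*We replace "matrix" by "vector" when all these matrices are diagonal.*

The learner knows $m,n$ and either $p,\gamma$ or $D$. It does not know $k$, the weights $W_i$ or the features $X_j$. We write $M_p^{\rm mat}(m,n,\gamma)$ and $M_p^{\rm vec}(m,n,\gamma)$ for the least worst-case number of mistakes of a deterministic learner under the two margin assumptions. If the features were known, then $(p-1)/\gamma^2$ mistakes per task would suffice at $p$-margin $\gamma$, and $2\ln D$ at Winnow order $D$ (Lemma A.1).

A set $\mathcal P$ of entries is *shattered* under an assumption if every labeling of $\mathcal P$ satisfies the assumption. An adversary can then force $|\mathcal P|$ mistakes from a deterministic learner. Uniformly random labels force $|\mathcal P|/2$ expected mistakes from a randomized one. All our lower bounds are of this kind.

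We use the following known result.

**Theorem 2.2 ([1, Theorem 3.1], [2, Theorem 2]).** *On sequences with Euclidean margin $\gamma$, Algorithm 1 of [1] makes at most $3.55(m+n)\ln(m+n)/\gamma^2$ mistakes, and the algorithm of [2] makes $O((m+n)/\gamma^2)$ mistakes.*

## 3 Construction and Analysis

In the following theorem each task meets $d$ objects. Whatever the labels are, the features of these objects, multiplied by their labels, agree exactly on a $1/d$ fraction of the space.

**Theorem 3.1.** *Let $m,n,d$ be positive integers with $n\ge4d\,m^{1-1/d}$. There are an integer $\kappa$ and a set $\mathcal P\subseteq\mathbb N_m\times\mathbb N_n$, with exactly $d$ entries in each row, that have the following property. For every $y\in\{-1,1\}^{\mathcal P}$ there are $d\kappa\times d\kappa$ signed permutation matrices $X_j$, and $d\kappa\times\kappa$ matrices $A_i,B_i$ with orthonormal columns, such that*
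$$X_jB_i=y_{ij}A_i\qquad\text{for all }(i,j)\in\mathcal P.\tag{1}$$

*Proof.* We first treat $N^d$ tasks and $dN^{d-1}$ objects, where $N=2^b$ and $b\ge0$.

**The entries.** A task is a bit string $i\in\mathbb F_2^{\mathbb Z_d\times\mathbb N_b}$, made of $d$ blocks of $b$ bits. An object $j$ consists of a *colour* $s\in\mathbb Z_d$ and a setting of all the blocks except block $s$. We write $i\in j$ if $i$ agrees with this setting, and let $\mathcal P=\{(i,j):i\in j\}$. Each task meets one object of each colour, and each object meets $N$ tasks.

Write the label of task $i$ on its object of colour $s$ as $(-1)^{f_s(i)}$. Like every Boolean function, $f_s$ is a multilinear polynomial over $\mathbb F_2$:
$$f_s(i)=\sum_{S\subseteq\mathbb Z_d\times\mathbb N_b}\hat f_s(S)\prod_{\theta\in S}i_\theta .$$

**A finite group.** A *letter* is a triple $(u,v,a)\in\mathbb Z_d\times\mathbb Z_d\times\mathbb N_b$. Its *type* is the bit position $(v-u,a)$. Two letters *commute* if they have the same $u$ or the same $v$. Two words are equivalent if one is obtained from the other by repeatedly swapping neighbouring letters that commute. A *monomial* is an equivalence class of words, possibly empty, in which no type occurs twice. Let $\operatorname{tp}(w)$ be the set of types in the monomial $w$.

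Let $\mathcal A$ be the $\mathbb F_2$-algebra with the monomials as a basis. The product of two monomials is their concatenation, or zero if a type is repeated. This algebra is finite and associative. We write $\omega_w$ for the coefficient of $w$ in $\omega\in\mathcal A$. Every letter $x$ satisfies $(1+x)^2=1$, so the elements $1+x$ generate a finite group $\Omega$.

Replacing each letter of type $\theta$ by a variable $t_\theta$ defines a homomorphism from $\mathcal A$ to the commutative algebra in which $t_\theta^2=0$ for all $\theta$. It sends $\omega\in\Omega$ to a product $\prod_\theta(1+\iota(\omega)_\theta\, t_\theta)$. This defines a group homomorphism $\iota$ from $\Omega$ onto the additive group of tasks. Comparing the coefficients of $\prod_{\theta\in S}t_\theta$ gives
$$\prod_{\theta\in S}\iota(\omega)_\theta=\sum_{w:\operatorname{tp}(w)=S}\omega_w .$$
The labels are therefore linear in the coefficients of $\omega$:
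$$f_s(\iota(\omega))=\sum_w\hat f_s(\operatorname{tp}(w))\,\omega_w.\tag{2}$$

Let $G_u$, $H_v$ and $E_{uv}$ be the subgroups generated by the elements $1+x$ with $x$ of the form $(u,\cdot,\cdot)$, $(\cdot,v,\cdot)$ and $(u,v,\cdot)$, respectively. The generators of $G_u$ are commuting involutions, one of each type, and so are those of $H_v$. Hence:

$(\ast)$ The map $\iota$ restricts to an isomorphism from each $G_u$, and from each $H_v$, onto the group of tasks. Under either isomorphism, $E_{uv}$ corresponds to the strings supported on block $v-u$.

**Absorbing the labels.** We claim that there are functions $g_u,h_v:\Omega\to\mathbb F_2$ such that, for all $u,v$, the function
$$\sigma_{uv}(\omega):=g_u(\omega)+h_v(\omega)+f_{v-u}(\iota(\omega))\tag{3}$$
is constant on each coset $\omega E_{uv}$.

For a monomial $w$, let $T(w)$ be the set of pairs $(u,v)$ such that some word in the class $w$ ends in a letter $(u,v,\cdot)$. If two different letters can each come last, then their relative order can be changed, so they commute. Thus any two pairs in $T(w)$ agree in a coordinate. It follows that either all of them have the same $u$ or all have the same $v$. Indeed, if $T(w)$ contains $(u,v)$ and $(u,v')$ with $v\ne v'$, then a pair with a different first coordinate cannot agree with both.

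We can therefore choose bits $g_u^w,h_v^w$ with
$$g_u^w+h_v^w=\hat f_{v-u}(\operatorname{tp}(w))\qquad\text{for all }(u,v)\in T(w).$$
If the pairs share $u$, set $g^w=0$ and solve for $h^w$. Otherwise do the reverse. Now define
$$g_u(\omega)=\sum_wg_u^w\omega_w,\qquad h_v(\omega)=\sum_wh_v^w\omega_w.$$
By (2), $\sigma_{uv}(\omega)$ is a linear combination of those coefficients $\omega_w$ for which $(u,v)\notin T(w)$. If $x=(u,v,a)$, then $\omega(1+x)=\omega+\omega x$, and every monomial $w$ occurring in $\omega x$ has $(u,v)\in T(w)$. So $\sigma_{uv}(\omega(1+x))=\sigma_{uv}(\omega)$, which proves the claim.

**The features.** Let $\kappa=|\ker\iota|$. By $(\ast)$, each $G_u$ and each $H_v$ has $\kappa$ left cosets, and every such coset contains exactly one preimage of each task. Index the rows of a feature matrix by the $d\kappa$ pairs $(u,\omega G_u)$, and its columns by the $d\kappa$ pairs $(v,\omega H_v)$.

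Let $j$ have colour $s$. Given a column index $(v,C)$, put $u=v-s$, choose $\omega\in C$ with $\iota(\omega)\in j$, and set
$$X_j\,e_{(v,C)}=(-1)^{\sigma_{uv}(\omega)}\,e_{(u,\omega G_u)}.\tag{4}$$
By $(\ast)$, the possible choices of $\omega$ form one coset of $E_{uv}$. Since $E_{uv}\subseteq G_u$, the claim shows that (4) is independent of the choice. The same rule with $G_u$ and $H_v$ exchanged inverts the map on indices. So $X_j$ is a signed permutation matrix.

**The tasks.** For $\omega\in\Omega$ define the unit vectors
$$\alpha_\omega=\frac1{\sqrt d}\sum_u(-1)^{g_u(\omega)}e_{(u,\omega G_u)},\qquad
\beta_\omega=\frac1{\sqrt d}\sum_v(-1)^{h_v(\omega)}e_{(v,\omega H_v)}.$$
Let the columns of $A_i$ and $B_i$ be $\alpha_\omega$ and $\beta_\omega$, respectively, as $\omega$ ranges over the $\kappa$ preimages of $i$. Different preimages lie in different cosets, so the columns of each matrix have disjoint supports and are orthonormal.

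Suppose that $\iota(\omega)=i\in j$ and that $j$ has colour $s$. We may use this same $\omega$ in (4) for every $v$. Then (3) gives $X_j\beta_\omega=(-1)^{f_s(i)}\alpha_\omega$, which is (1).

**General sizes.** Let $N$ be the largest power of two with $N^d\le m$, so that $N>m^{1/d}/2$. Take $\lceil m/N^d\rceil\le2m/N^d$ copies of the construction, on disjoint sets of tasks and objects, and discard the surplus tasks. All copies have the same $\kappa$. Together they use at most $2md/N\le4d\,m^{1-1/d}\le n$ objects. Give each remaining object the identity matrix. $\square$

The dimension $d\kappa$ is very large. It plays no part in the mistake bounds for known features.

## 4 Comparison to the Best Matrix Features

We first record what the Euclidean theory gives.

**Proposition 4.1.** *A sequence with matrix $p$-margin $\gamma$ has Euclidean margin $\gamma^{p/2}$.*

The proof is in the appendix. Our main result says that nothing is lost by using only this consequence of the assumption.

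**Theorem 4.2.** *For all $m$ and $n$ we have $M_p^{\rm mat}(m,n,\gamma)=O((m+n)/\gamma^p)$, with an absolute constant. If $d=\lfloor\gamma^{-p}\rfloor$ and $n\ge4d\,m^{1-1/d}$, then*
$$M_p^{\rm mat}(m,n,\gamma)\ge m\lfloor\gamma^{-p}\rfloor .$$

*Proof.* The upper bound follows from Proposition 4.1 and Theorem 2.2. For the lower bound, apply Theorem 3.1 and put $W_i=A_iB_i^\top$. Then
$$\|W_i\|_q=\kappa^{1/q},\qquad\|X_j\|_p=(d\kappa)^{1/p},\qquad\langle W_i,X_j\rangle=\operatorname{Tr}(A_i^\top X_jB_i)=\kappa\, y_{ij}\ \text{ on }\mathcal P.$$
After normalization the margin is $d^{-1/p}\ge\gamma$. So $\mathcal P$ is shattered. $\square$

Fix $p$ and $\gamma$ with $d\ge2$. Taking $m=\lfloor(n/4d)^{d/(d-1)}\rfloor$ shows that no deterministic learner has a mistake bound of the form $am+n^{1+o(1)}$ with $a<\lfloor\gamma^{-p}\rfloor$. With known features, $a=(p-1)/\gamma^2$ suffices. The lower bound also survives if we require a margin on all $mn$ entries, at the cost of a factor of three in the margin (Lemma A.2).

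For Matrix Winnow the same example gives an exponential gap.

**Theorem 4.3.** *Sequences of matrix Winnow order $D$ can be predicted with $O((m+n)D)$ mistakes. If $d=\lfloor D/2\rfloor$ and $n\ge4d\,m^{1-1/d}$, then every deterministic learner makes at least $m\lfloor D/2\rfloor$ mistakes on some such sequence.*

*Proof.* Definition 2.1 implies $\|W_i\|_2^2\le D/k$ and $\|X_j\|_2^2\le k$. The sequence thus has Euclidean margin $D^{-1/2}$, and Theorem 2.2 applies. For the lower bound, take the matrices of Theorem 3.1, let $k=2d\kappa$, and set
$$\tilde X_j=\begin{bmatrix}0&X_j\\X_j^\top&0\end{bmatrix},\qquad
\tilde W_i=\frac1{2\kappa}\begin{bmatrix}A_i\\B_i\end{bmatrix}\begin{bmatrix}A_i\\B_i\end{bmatrix}^\top .$$
Here $\|\tilde X_j\|_\infty=1$. The matrix $\tilde W_i$ is a projection of rank $\kappa$ multiplied by $1/\kappa\le D/k$. By (1), $\langle\tilde W_i,\tilde X_j\rangle=y_{ij}$ on $\mathcal P$. $\square$

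The range of parameters grows if the features may be infinite-dimensional. For a countable group $\Gamma$, consider $k\times k$ matrices over the real group algebra of $\Gamma$, acting on $\ell_2(\Gamma)^k$. Let $\tau(X)$ be the average, over the diagonal entries of $X$, of the coefficient of the identity element. Define *operator $p$-margin* as in Definition 2.1, using
$$\langle W,X\rangle=\tau(W^*X),\qquad\|X\|_p=\tau\big((X^*X)^{p/2}\big)^{1/p}.$$
With known features, $(p-1)/\gamma^2$ mistakes per task still suffice (Lemma A.1).

**Theorem 4.4.** *For each $\epsilon\in(0,1)$ there are $\delta>0$ and $n_0$ such that the following holds. If $n\ge n_0$, $m\le n^{2-\epsilon}$ and $d\le n^\delta$ is a positive integer, then some set of $md$ entries is shattered with operator $p$-margin $\frac12d^{-1/p}$.*

The proof is in the appendix. Here hiding the features raises the cost per task from at most $4(p-1)d^{2/p}$ to at least $d$. For $d=\lfloor n^\delta\rfloor$ the ratio is polynomial in $n$.

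## 5 Biclustering and Vector Features

We now show that the preceding lower bounds depend on noncommutativity.

**Theorem 5.1.** *There is a constant $C_p$, depending only on $p$, such that*
$$M_p^{\rm vec}(m,n,\gamma)\le C_p\left(\frac m{\gamma^2}+\frac n{\gamma^p}\right).$$
*If $m\ge\gamma^{-p}$ and $n\ge\gamma^{-2}$, the reverse inequality holds with $1/4$ in place of $C_p$. Moreover, sequences of vector Winnow order $D$ can be predicted with $O(m\log D+nD)$ mistakes.*

Thus $m\ge n\gamma^{2-p}$ tasks suffice to match the bound of the $p$-norm Perceptron, up to a factor depending only on $p$. The learners in this theorem take exponential time.

The proof uses matrices with few row types, as studied in [16] and [1, Section 5]. Let $\mathcal B_R$ be the set of $m\times n$ sign matrices with at most $R$ distinct rows up to sign, and let $\mathcal C_R$ be its convex hull. Then
$$\ln|\mathcal B_R|\le m\ln(2R)+nR.\tag{5}$$
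Grothendieck's inequality states that $\|V\|_{\max}\le1$ implies $V\in2\,\mathcal C_1$ (see [17]). The next lemma, proved in the appendix, is a variant for unbalanced factorizations. We equip $\mathbb N_k\times(0,\infty)$ with Lebesgue measure on each half-line.

**Lemma 5.2.** *Let $\phi_i,\psi_j:\mathbb N_k\times(0,\infty)\to\{-1,0,1\}$ be measurable. Suppose each $\phi_i$ has support of measure $1$ and each $\psi_j$ has support of measure $r>0$. Then the matrix $Z_{ij}=\int\phi_i\psi_j$ lies in $41\,\mathcal C_R$ for every integer $R\ge r$.*

*Proof of Theorem 5.1.* **Decomposition.** Let $V_{ij}=\langle w_i,x_j\rangle$ witness the margin. We may assume that $\|w_i\|_q=\|x_j\|_p=1$. For $r>0$, let $Z^{(r)}_{ij}=\int\phi_i\psi_j$, where
$$\phi_i(a,t)=\operatorname{sgn}(w_{ia})\,\mathbf 1[t\le|w_{ia}|^q],\qquad
\psi_j(a,t)=\operatorname{sgn}(x_{ja})\,\mathbf 1[t\le r|x_{ja}|^p].$$
For $\mu,\nu>0$, splitting the integral at $r=\mu/\nu$ and using $p+q=pq$ gives
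$$\int_0^\infty\min(\mu,r\nu)\,r^{-1-1/p}\,dr=pq\,\mu^{1/q}\nu^{1/p}.$$
Applying this to each coordinate yields
$$V=\frac1{pq}\int_0^\infty Z^{(r)}r^{-1-1/p}\,dr .$$
Let $L=\lceil p\log_2(2/\gamma)\rceil$ and split this integral into ranges.

- For $r\le1$ we use $\|Z^{(r)}\|_{\max}\le\sqrt r$. This range contributes an element of $c_0\,\mathcal C_1$, where $c_0=4/(p-2)$.
- For $2^{l-1}<r\le2^l$ with $1\le l\le L$, Lemma 5.2 gives an element of $c_l\,\mathcal C_{2^l}$, where $c_l=41\cdot2^{-l/p}$.
- For $r>2^L$ we use $|Z^{(r)}_{ij}|\le1$. This range changes each entry by at most $2^{-L/p}\le\gamma/2$.

So there are $V^{(l)}\in\mathcal C_{2^l}$ with $y\sum_{l=0}^Lc_lV^{(l)}_{ij}\ge\gamma/2$ on every example.

**The learner.** Since $p>2$, inequality (5) gives
$$\Lambda:=\sum_{l=0}^Lc_l\sqrt{\ln|\mathcal B_{2^l}|}=O_p\big(\sqrt m+\gamma^{1-p/2}\sqrt n\big).$$
Let $T=\lfloor8\Lambda^2/\gamma^2\rfloor+1$. Over $T$ rounds with gains in $[-1,1]$, exponential weights on $K$ experts has regret at most $\sqrt{2T\ln K}$ [18, Theorem 2.2]. Run one copy on each set $\mathcal B_{2^l}$, and let $\hat V^{(l)}$ be its current weighted average. Predict the sign of $\sum_lc_l\hat V^{(l)}_{ij}$. Update only after a mistake, giving expert $U$ the gain $yU_{ij}$.

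On each mistake $y\sum_lc_l\hat V^{(l)}_{ij}\le0$. If $T$ mistakes occurred, adding the regret bounds with weights $c_l$ would give $T\gamma/2\le\sqrt{2T}\,\Lambda$. This contradicts the choice of $T$, and the upper bound follows.

**Winnow.** Let $w_i,x_j\in\mathbb R^k$ witness order $D$. If every $x_j$ is a sign vector, apply Lemma 5.2 with $r=D$ to
$$\phi_i(a,t)=\mathbf 1[t\le w_{ia}],\qquad\psi_j(a,t)=x_{ja}\mathbf 1[t\le D/k].$$
This shows that $(\langle w_i,x_j\rangle)\in41\,\mathcal C_D$. By convexity the same holds for all $x_j\in[-1,1]^k$. A single copy of exponential weights, used as above, then makes at most $2\cdot41^2\ln|\mathcal B_D|$ mistakes.

**Lower bound.** Let $d=\lfloor\gamma^{-p}\rfloor$. The first $d$ rows are shattered by $w_i=e_i$ and $x_j=d^{-1/p}(y_{1j},\dots,y_{dj})$.

Next let $\ell=\lfloor\gamma^{-2}\rfloor$ and index the coordinates by $z\in\{-1,1\}^\ell$. For the first $\ell$ columns take
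$$x_j(z)=2^{-\ell/p}z_j,\qquad w_i(z)=2^{-\ell/q}\,\ell^{-1/2}\sum_{j\le\ell}y_{ij}z_j .$$
Then $\|x_j\|_p=1$, and $\|w_i\|_q\le1$ because $q\le2$. Also $\langle w_i,x_j\rangle=y_{ij}/\sqrt\ell$, so these columns are shattered. Finally, $\max(nd,m\ell)\ge\frac14(n\gamma^{-p}+m\gamma^{-2})$. $\square$

## 6 Conclusion

The ability to compete with the best features in hindsight, discovered in [1] for Euclidean features, extends to the vector $p$-norm Perceptron and to Winnow once $m/n$ is large enough. For their matrix versions no fixed ratio $m/n$ is enough. In the range of Theorem 3.1, with $m\ge n$, the Euclidean bound is already optimal up to a constant factor.

Two questions remain open. We do not know whether the range of Theorem 4.4 can be reached with finite matrices. We also do not know whether the bounds of Theorem 5.1 can be attained in polynomial time.

## A Appendix

The first lemma is standard [3–7]. We include a proof in our normalization.

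**Lemma A.1.** *If the features are known, a task can be predicted with at most $(p-1)/\gamma^2$ mistakes at matrix or operator $p$-margin $\gamma$, and with at most $2\ln D$ mistakes at matrix Winnow order $D$.*

*Proof.* Let $\Theta$ be the sum of $yX$ over the $M$ mistakes made so far. In the first case we use the inequality
$$\|\Theta+X\|_p^2+\|\Theta-X\|_p^2\le2\|\Theta\|_p^2+2(p-1)\|X\|_p^2 .$$
It holds for matrices [19] and in every noncommutative $L_p$ space with $2\le p<\infty$ [20]. Predict a sign $\hat y$ that maximizes $\|\Theta+\hat yX\|_p$. Each mistake then increases $\|\Theta\|_p^2$ by at most $p-1$. By Hölder's inequality, $\gamma M\le\langle W,\Theta\rangle\le\sqrt{(p-1)M}$.

In the second case predict the sign of $\operatorname{Tr}(e^\Theta X)$. We have $e^{yX}\preceq\cosh(1)I+\sinh(1)\,yX$, so the Golden–Thompson inequality gives $\operatorname{Tr}e^\Theta\le k\cosh(1)^M$. The Gibbs variational principle gives
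$$\ln\operatorname{Tr}e^\Theta\ge\langle W,\Theta\rangle-\operatorname{Tr}(W\ln W)\ge M+\ln(k/D).$$
The bound follows because $\ln\cosh1<1/2$. $\square$

**Lemma A.2.** *Every labeling of the set $\mathcal P$ in Theorem 3.1 extends to a full sign matrix with matrix $p$-margin $\frac13d^{-1/p}$.*

*Proof.* An element of $G_u$ or of $H_v$ is a product of distinct generators, which can be read off from its terms of degree one. Hence $G_u\cap H_v=E_{uv}$.

Suppose $\alpha_\omega^\top X_j\beta_\omega\ne0$. By (4), some $\omega'$ with $\iota(\omega')\in j$ lies in $\omega G_u\cap\omega H_v=\omega E_{uv}$, where $v-u$ is the colour of $j$. Then $\iota(\omega)\in j$. So within one copy of the construction, $\langle A_iB_i^\top,X_j\rangle=0$ outside $\mathcal P$.

Place different copies in different diagonal blocks, give unused objects the zero matrix, and normalize as in Theorem 4.2. With $\lambda=d^{-1/p}$, we now have $\langle W_i,X_j\rangle=\lambda y_{ij}$ on $\mathcal P$ and $0$ elsewhere. Let $\rho=2/(2+\lambda)$ and use the matrices
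$$\rho^{1/q}W_i\oplus(1-\rho)^{1/q},\qquad\rho^{1/p}X_j\oplus\big(-(1-\rho)^{1/p}\big).$$
Their $q$-norms and $p$-norms, respectively, are at most one. Their inner product is $\lambda/(2+\lambda)$ on the positive entries of $\mathcal P$, and at most $-\lambda/(2+\lambda)$ on all other entries. $\square$

*Proof of Proposition 4.1.* For complex $z$, obtain $X_j(z)$ from a singular value decomposition of $X_j$ by raising each nonzero singular value to the power $pz/2$. Obtain $W_i(z)$ likewise, with the power $q(1-z/2)$. For a probability distribution $\mu$ on the examples, let
$$F(z)=\mathbb E_\mu\big[y\operatorname{Tr}(W_i(z)^\top X_j(z))\big].$$
This function is entire, is bounded on the strip $0\le\operatorname{Re}z\le1$, and satisfies $F(2/p)\ge\gamma$.

When $\operatorname{Re}z=0$ we have $\|W_i(z)\|_1\le1$ and $\|X_j(z)\|_\infty\le1$, so $|F(z)|\le1$. The three-lines theorem then gives $\sup_{\operatorname{Re}z=1}|F(z)|\ge\gamma^{p/2}$.

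When $\operatorname{Re}z=1$, all the matrices have Frobenius norm at most one. So for every complex $\zeta$ of modulus one, the real matrix $\big(\operatorname{Re}[\zeta\operatorname{Tr}(W_i(z)^\top X_j(z))]\big)_{ij}$ has max-norm at most one. Therefore
$$\max_{\|V\|_{\max}\le1}\mathbb E_\mu[yV_{ij}]\ge\gamma^{p/2}\qquad\text{for every }\mu.$$
The max-norm ball is compact and convex, so the minimax theorem gives a single $V$ that works for all examples. $\square$

*Proof of Theorem 4.4.* **The entries.** We use the construction of [21, 22]. Set
$$r=\lceil4/\epsilon\rceil,\qquad\delta=\epsilon/(16r),\qquad K=\lfloor(n/d)^{1/r}/d\rfloor.$$
For large $n$ we have $K\ge\frac12n^{1/r}d^{-2}\ge1$. Some sphere centred at the origin contains a set $S$ of at least $K^{r-2}/r$ points of $\mathbb N_K^r$.

The tasks are the pairs $(x,a)\in\mathbb N_K^r\times S$. For $0\le s<d$, task $(x,a)$ meets the object $(s,x+sa)$, which has colour $s$. There are at most $d(dK)^r\le n$ objects. For large $n$ the number of tasks is at least
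$$K^{2r-2}/r\ge4^{-r}n^{2-3\epsilon/4}/r\ge m .$$
Keep $m$ of the tasks, and let $\mathcal P$ be the resulting bipartite graph.

Two objects determine at most one task, so $\mathcal P$ has no 4-cycle. A 6-cycle would pass through objects of three colours $s_1<s_2<s_3$. The second components of its three tasks would then satisfy
$$(s_3-s_1)a=(s_2-s_1)a'+(s_3-s_2)a''.$$
On a sphere this forces $a=a'=a''$, so the tasks coincide. Hence $\mathcal P$ has no cycle of length less than eight.

**The group.** Fix a labeling $y$ of $\mathcal P$, and build a finite two-dimensional complex as follows. Take left vertices $u\in\mathbb Z_d$ and right vertices $v\in\mathbb Z_d$. For each object $j$ of colour $s$, each sign $\eta$ and each $u$, add an edge $(j,\eta,u)$ from left vertex $u$ to right vertex $u+s$. For each task $i$, the edges $(j,y_{ij},u)$ with $(i,j)\in\mathcal P$ form a copy of $K_{d,d}$. Attach a cone over this copy. Make each triangle a Euclidean isosceles triangle with unit base and a right angle at the apex.

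The link of an apex is $K_{d,d}$, with edges of length $\pi/2$. The link of any other vertex is $\mathcal P$ with each object split in two according to the labels, and its edges have length $\pi/4$. Splitting vertices creates no shorter cycles. So every cycle in a vertex link has length at least $2\pi$.

By Gromov's link condition and the Cartan–Hadamard theorem [23, Chapters II.4 and II.5], the universal cover of a finite connected Euclidean 2-complex with this property is CAT(0). In a CAT(0) space, two points are joined by only one local geodesic [23, Proposition II.1.4]. Edges are local geodesics, so distinct edges with the same endpoints are not homotopic relative to those endpoints.

Let $\Gamma$ be the fundamental group of the complex. Fixing a path from the base point to each vertex assigns an element $[e]\in\Gamma$ to every oriented edge $e$. We have shown that distinct edges with the same endpoints receive distinct elements.

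**The features.** For $j$ of colour $s$, let $U_{j,\eta}$ be the $d\times d$ matrix with entry $[(j,\eta,u)]$ in position $(u,u+s)$ for each $u$, and zeros elsewhere. These operators are unitary. By the previous paragraph they are orthonormal for $\langle\cdot,\cdot\rangle$. Define
$$X_j=\tfrac12(U_{j,+1}-U_{j,-1}),\qquad W_i=d^{-1/p}\sum_{j:(i,j)\in\mathcal P}U_{j,y_{ij}}.$$
Then $\|X_j\|_p\le1$, and $\langle W_i,X_j\rangle=\frac12d^{-1/p}y_{ij}$ on $\mathcal P$.

It remains to compute $\|W_i\|_q$. Let $g_u,h_v\in\Gamma$ be the elements assigned to the edges from the apex of task $i$ to the left and right vertices. The triangles of the cone show that the $(u,v)$ entry of $d^{1/p}W_i$ is $g_u^{-1}h_v$. So $d^{1/p}W_i$ is the all-ones matrix multiplied on each side by a unitary. Under the normalized trace, the all-ones matrix has $q$-norm $d^{1-1/q}=d^{1/p}$. Hence $\|W_i\|_q=1$. $\square$

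*Proof of Lemma 5.2.* Draw a Poisson process of unit intensity on $\mathbb N_k\times(0,\infty)$. Give each point $z$ an independent uniform sign $\varepsilon_z$ and an independent uniform bucket in $\mathbb N_R$.

If the support of $\phi_i$ contains exactly one point $z$, let $c(i)$ be its bucket and put $\eta_i=\varepsilon_z\phi_i(z)$. Otherwise put $c(i)=1$ and $\eta_i=0$. If the support of $\psi_j$ contains exactly one point $z$ of bucket $c$, put $\xi_{cj}=\varepsilon_z\psi_j(z)$. Otherwise put $\xi_{cj}=0$.

The matrix $(\eta_i\xi_{c(i)j})$ lies in $\mathcal C_R$, as one sees by replacing the zeros of $\eta$ and $\xi$ by independent random signs. So its expectation $Y$ also lies in $\mathcal C_R$.

Let $O_{ij}=\int|\phi_i\psi_j|$. After averaging over the signs $\varepsilon_z$, the product $\eta_i\xi_{c(i)j}$ contributes only when both factors come from the same point $z$. This requires that there be no other point in the support of $\phi_i$, and no point of $z$'s bucket in the rest of the support of $\psi_j$. Hence
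$$Y_{ij}=Z_{ij}\exp\left(-1-\frac{r-O_{ij}}R\right),\qquad\text{that is,}\qquad Z_{ij}=e^{1+r/R}\,e^{-O_{ij}/R}\,Y_{ij}.$$

Now $\|O/R\|_{\max}\le\sqrt r/R\le1$. The max-norm is submultiplicative under entrywise products, by tensoring the factorizations. The exponential series thus shows that $(e^{-O_{ij}/R})$ has max-norm at most $e$, so it lies in $2e\,\mathcal C_1$. Entrywise multiplication by a matrix of $\mathcal B_1$ preserves $\mathcal B_R$. We conclude that $Z\in2e^3\,\mathcal C_R\subseteq41\,\mathcal C_R$. $\square$
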